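# Distributional vs. Quantile Regression: A Short Proof of the Variance Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional distribution can be estimated through its distribution function or through its quantile function, and either estimate can be inverted to give the other. Koenker, Leorato and Peracchi (2013) showed that, along both routes, the ratio of the asymptotic variances of the two estimates is the squared density. Their proof rests on Hadamard differentiability of the inverse map and on the functional Delta-method. This paper gives a proof that needs neither. A finite-sample inequality traps the inverted estimate between two values of the true inverse, and an ordinary derivative finishes the argument. The distribution function is assumed to be invertible, with a continuous density. The direct estimators need not be monotone. They must be uniformly consistent and have nondegenerate Gaussian weak limits on both sides of the point of interest, with paths continuous at that point. Two-sidedness and path continuity are implicit in the original statement, and an example shows that neither can be dropped.

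KEYWORDS. Quantile regression, distributional regression, generalized inverse, asymptotic relative efficiency.

JEL CLASSIFICATION. C1, C21.

## 1 Introduction

This paper concerns two routes to the conditional distribution of a scalar outcome $Y$ given regressors $X=x$. Distributional regression (DR), proposed by Foresi and Peracchi (1995), produces an estimate $\hat F$ of the conditional distribution function $F$. Quantile regression (QR), due to Koenker and Bassett (1978), produces an estimate $\tilde Q$ of the conditional quantile function $Q$. Inverting these direct estimates gives the indirect estimates $\hat Q=\hat F^{-1}$ and $\tilde F=\tilde Q^{-1}$.

Koenker, Leorato and Peracchi (2013), henceforth KLP, compare the two routes. Their key general result, Theorem 5, is that for $p=F(y)$

$$\frac{V(\hat F(y))}{V(\hat Q(p))}=\frac{V(\tilde F(y))}{V(\tilde Q(p))}=f(y)^2, \tag{1}$$

where $V$ denotes asymptotic variance and $f$ is the conditional density. As a consequence, the ranking of DR and QR does not depend on which of the two functions is being estimated.

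KLP obtain (1) from the functional Delta-method and the Hadamard differentiability of the inverse map (van der Vaart and Wellner 1996, Lemma 3.9.23). The work therefore lies in the result they cite. Limit theory for inverses goes back at least to Vervaat (1972), and Doss and Gill (1992) give an elementary treatment. For sample quantiles, Ghosh (1971) gives a short argument based on the equivalence of $\hat Q(p)\le t$ and $\hat F(t)\ge p$. That equivalence needs a monotone estimate, and neither DR nor QR guarantees one.

The shortest general argument I know is that of van der Vaart (1998, Lemma 21.3 and Theorem 20.8), which is stated for monotone estimates but adapts to others. It writes down inequalities satisfied by the perturbed quantile and shows that this quantile converges. It then expands the inequalities, extracts a rate, and feeds the rate back into the expansion. Finally, it passes from deterministic to random perturbations by the extended continuous mapping theorem.

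The aim here is to replace these steps by one explicit inequality, which for the DR estimator reads

$$Q(p-b)\le \hat Q(p)\le Q(p-a). \tag{2}$$

Here $a$ and $b$ are the infimum and the supremum of $\hat F-F$ over a small window around $y$. Under the assumptions of Section 2, both equal $\hat F(y)-F(y)$ up to $o_p(n^{-1/2})$, so it only remains to differentiate $Q$ at $p$. Since the inverted estimator does not appear in the bounds, there is nothing to solve for, and its consistency and rate need no separate proof. The QR case is the same with $F$ and $Q$ exchanged. The argument also covers $f(y)=0$, which the cited differentiability lemma excludes.

The ingredients have precedents. The closest is the proof of Proposition 2 in Chernozhukov, Fernández-Val and Galichon (2010). It establishes Hadamard differentiability of rearrangement by comparing a non-monotone perturbation with constant shifts near each crossing point. Volgushev (2013) gives a related linearization of the rearrangement map. That inversion turns a band for a distribution function into a band for its quantiles is classical, and is developed by Chernozhukov, Fernández-Val, Melly and Wüthrich (2020). What this paper adds is a shorter arrangement: the comparison is made once, in the sample, on a window for which it is exact.

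Section 2 gives the assumptions and Section 3 the inequality. Section 4 derives (1). Section 5 discusses the local conditions and a uniform version, and Section 6 concludes. The proofs are in Appendix A.

## 2 The direct and the indirect estimators

The value $x$ is fixed throughout and omitted from the notation. The function $F$ has a continuous density $f$. As in the opening section of KLP, $F$ and $Q$ are inverses of each other: $F$ is strictly increasing where $0<F<1$, so $Q$ is continuous on $(0,1)$. Fix $y$ with $p=F(y)\in(0,1)$.

For any real function $K$ on an interval $D$, monotone or not, put

$$K^{-1}(s)=\inf\{t\in D: K(t)\ge s\},\qquad \inf\emptyset=+\infty .$$

The estimator $\hat F$ is defined on an interval $D_F\subset\mathbb R$ and $\tilde Q$ on an interval $D_Q\subset(0,1)$. These may be the full domains or trimmed ones. The indirect estimators are $\hat Q=\hat F^{-1}$ and $\tilde F=\tilde Q^{-1}$.

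One condition serves for both approaches. An estimator $\hat H$ of a function $H$ on $D$ satisfies **Condition A at $t_0$** if:

(i) $\sup_D|\hat H-H|=o_p(1)$;

(ii) on some compact interval $I\subset D$ with $t_0$ in its interior, $Z_n=\sqrt n(\hat H-H)$ converges weakly, in the supremum norm, to a process $Z$ whose paths are almost surely continuous at $t_0$.

These are the uniform consistency and weak convergence assumed by KLP, with two points made explicit. Their statement does not mention path continuity, and it allows $t_0$ to be an endpoint of $I$. The differentiability lemma behind their proof requires both continuity and an interior point, and Section 5.1 shows that (1) is false if either is omitted.

Limits are taken as $n\to\infty$, and probabilities are outer probabilities where necessary. The asymptotic variance $V$ is the variance of the limit law of the estimation error multiplied by $\sqrt n$. If this rescaled error diverges in probability in absolute value, we write $V=\infty$.

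Besides Slutsky's lemma and convergence of continuous functionals, the only probabilistic tool is the portmanteau inequality: if $Z_n$ converges weakly to $Z$, then $\limsup_n\Pr\{Z_n\in C\}\le\Pr\{Z\in C\}$ for every closed set $C$ (van der Vaart and Wellner 1996, Theorem 1.3.4).

## 3 Inverting an estimator

Adding a constant $c$ to a function $H$ changes its inverse at $s$ to $H^{-1}(s-c)$. The following deterministic lemma says that an arbitrary perturbation acts like a constant lying between its local extremes.

**Lemma 1** *Let $H$ be nondecreasing on an interval $D$, and let $\hat H=H+e$, where $|e|\le\varepsilon<\infty$ on $D$. Fix $s\in\mathbb R$ and define the window*

$$N=\{t\in D:\ H^{-1}(s-\varepsilon)\le t\le H^{-1}(s+\varepsilon)\}.$$

*If $a,b\in[-\varepsilon,\varepsilon]$ and $a\le e\le b$ on $N$, then*

$$H^{-1}(s-b)\le \hat H^{-1}(s)\le H^{-1}(s-a). \tag{3}$$

Under Condition A, the window shrinks to a point whenever $H^{-1}$ is continuous at $s$. The two constants then agree to first order.

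**Theorem 1** *Let $H$ be nondecreasing on $D$, let $H^{-1}$ be finite and continuous at $s$, and let $\hat H$ satisfy Condition A at $t_0=H^{-1}(s)$. Then, with probability tending to one, (3) holds for random numbers $a$ and $b$ such that*

$$\sqrt n\,a=Z_n(t_0)+o_p(1),\qquad \sqrt n\,b=Z_n(t_0)+o_p(1). \tag{4}$$

*If $H^{-1}$ has a finite derivative $d$ at $s$, then*

$$\sqrt n\,[\hat H^{-1}(s)-t_0]=-d\,Z_n(t_0)+o_p(1). \tag{5}$$

Notice that the derivative is required of $H^{-1}$, not of $H$, and that it may be zero.

## 4 Estimating the conditional distribution

This section applies Theorem 1 once to each approach and then compares the results.

### 4.1 DR approach

Take $H=F$ and $s=p$, so that (3) becomes (2).

**Corollary 1** *Suppose that $\hat F$ satisfies Condition A at $y$, with a zero-mean Gaussian limit. If $f(y)>0$, then*

$$\sqrt n\,[\hat Q(p)-Q(p)]=-\frac{1}{f(y)}\sqrt n\,[\hat F(y)-F(y)]+o_p(1). \tag{6}$$

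*If $f(y)=0$ and $V(\hat F(y))>0$, then $V(\hat Q(p))=\infty$.*

### 4.2 QR approach

Take $H=Q$ and $s=y$, so that (3) becomes $F(y-b)\le\tilde F(y)\le F(y-a)$.

**Corollary 2** *Suppose that $\tilde Q$ satisfies Condition A at $p$. Then, whether or not $f(y)$ is positive,*

$$\sqrt n\,[\tilde F(y)-F(y)]=-f(y)\sqrt n\,[\tilde Q(p)-Q(p)]+o_p(1). \tag{7}$$

### 4.3 Relative efficiency

The two corollaries give Theorem 5 of KLP.

**Theorem 2** *Let $F$ have a continuous density $f$ and be strictly increasing where $0<F<1$, and let $p=F(y)\in(0,1)$. Suppose that $\hat F$ satisfies Condition A at $y$ and $\tilde Q$ satisfies Condition A at $p$, both with zero-mean Gaussian limits. If $V(\hat F(y))$ and $V(\tilde Q(p))$ are positive, then*

$$\frac{V(\hat F(y))}{V(\hat Q(p))}=\frac{V(\tilde F(y))}{V(\tilde Q(p))}=f(y)^2 .$$

Positivity of the two variances serves only to make the ratios meaningful. When $f(y)>0$, the product forms $V(\hat F(y))=f(y)^2V(\hat Q(p))$ and $V(\tilde F(y))=f(y)^2V(\tilde Q(p))$ hold without it.

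Two implications drawn by KLP follow when $f(y)>0$. First, rearranging (1) gives

$$\frac{V(\hat F(y))}{V(\tilde F(y))}=\frac{V(\hat Q(p))}{V(\tilde Q(p))},$$

so the asymptotic efficiency of QR relative to DR is the same for the two targets.

Second, suppose that $\hat F(y)$ and $\tilde Q(p)$ are jointly asymptotically Gaussian. By (6) and (7), the errors of $(\tilde F(y),\hat Q(p))$ are, to first order, those of $(\hat F(y),\tilde Q(p))$ multiplied by the matrix

$$\begin{pmatrix}0&-f(y)\\-1/f(y)&0\end{pmatrix}.$$

This matrix has determinant $-1$, so the direct and the indirect pair have the same generalized asymptotic variance.

## 5 The scope of the argument

### 5.1 Continuity and endpoints

One example shows why Condition A asks for path continuity and for an interior point. Let $F$ be logistic, let $\xi$ be standard normal, and put

$$\hat F(t)=F(t)+n^{-1/2}\xi\,1\{t\ge y\}.$$

This estimator is uniformly consistent, and $\sqrt n(\hat F-F)$ is the same zero-mean Gaussian process for every $n$, with $V(\hat F(y))=1$. We have $\hat Q(p)=y$ if $\xi\ge0$, and $\hat Q(p)=Q(p-n^{-1/2}\xi)$ for large $n$ if $\xi<0$. Hence $\sqrt n[\hat Q(p)-y]$ converges almost surely to $\max(-\xi,0)/f(y)$, and

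$$\frac{V(\hat F(y))}{V(\hat Q(p))}=\frac{2\pi}{\pi-1}\,f(y)^2\ne f(y)^2 .$$

On $[y-1,y+1]$ the point $y$ is interior, but the paths jump there. On $[y,y+1]$ the paths are constant, but $y$ is an endpoint. The endpoints in the statement of KLP are therefore not valid in general. Theorem 2 covers them whenever Condition A holds on a slightly larger interval.

### 5.2 Convergence as a process

The functional Delta-method also gives convergence of the whole inverted process. Lemma 1 does so too, because it holds at all levels $s$ simultaneously.

**Theorem 3** *Let $H$ be nondecreasing on $D$, and let $H^{-1}$ be finite and continuously differentiable on a neighborhood of a compact interval $S$. Suppose that $\sup_D|\hat H-H|=o_p(1)$. Suppose also that $Z_n$ converges weakly to a process with continuous paths on a compact interval $I\subset D$ whose interior contains $H^{-1}(S)$. Then*

$$\sup_{s\in S}\Big|\sqrt n\,[\hat H^{-1}(s)-H^{-1}(s)]+(H^{-1})'(s)\,Z_n(H^{-1}(s))\Big|=o_p(1).$$

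This result is not used in the proof of Theorem 2.

## 6 Conclusions

The variance identity of KLP follows from the fact that an inverted estimate lies between the true inverse evaluated at two shifted levels. Under Condition A the two shifts coincide to first order. The factors $1/f(y)$ and $f(y)$ then arise as the ordinary derivatives of $Q$ and $F$, with no need for differentiation in a function space or for monotone estimates. Verifying Condition A for a particular DR or QR estimator remains a separate task, as it is in KLP.

## A Proofs

### Proof of Lemma 1

For every $t\in D$,

$$H(t)+a\ge s\quad\Longrightarrow\quad \hat H(t)\ge s\quad\Longrightarrow\quad H(t)+b\ge s .$$

On $N$, this holds because $a\le e\le b$. To the left of $N$ we have $H(t)<s-\varepsilon$, and all three inequalities are false. To the right of $N$ we have $H(t)\ge s+\varepsilon$ by monotonicity, and all three are true. The three sets defined by these inequalities are therefore nested, and taking their infima gives (3). ∎

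### Proof of Theorem 1

Let $e=\hat H-H$ and $\varepsilon=\sup_D|e|$, which is finite with probability tending to one. The window $N$ contains $t_0$. Apply Lemma 1 with $a=\inf_Ne$ and $b=\sup_Ne$, so that $a\le e(t_0)\le b$.

Fix $\delta>0$ with $J=[t_0-\delta,t_0+\delta]\subset I$, and let $\omega_\delta(z)=\sup_Jz-\inf_Jz$, a continuous functional of $z$. Since $\varepsilon=o_p(1)$ and $H^{-1}$ is continuous at $s$, we have $N\subset J$ with probability tending to one. On that event, $\sqrt n(b-a)\le\omega_\delta(Z_n)$. The portmanteau inequality gives, for every $\eta>0$,

$$\limsup_n\Pr\{\sqrt n(b-a)\ge\eta\}\le\Pr\{\omega_\delta(Z)\ge\eta\}.$$

The right side tends to zero as $\delta\downarrow0$, because $Z$ is almost surely continuous at $t_0$. This proves (4).

In particular, $a$ and $b$ are $O_p(n^{-1/2})$. If $H^{-1}(s-c)=t_0-dc+o(|c|)$ as $c\to0$, then both ends of (3) equal $t_0-d\,e(t_0)+o_p(n^{-1/2})$. This proves (5). ∎

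### Proof of Corollary 1

Since $y$ is interior to $D_F$, the inverse of $H=F$ on $D_F$ agrees with $Q$ near $p$. If $f(y)>0$, then $Q'(p)=1/f(y)$ and (5) is (6).

Now let $f(y)=0$ and $V(\hat F(y))>0$. Theorem 1 still gives (2) and (4). Applying $F$ to (2) shows that $\sqrt n[F(\hat Q(p))-F(y)]$ converges in distribution to $-Z(y)$, which has no atom at zero. On the event $\sqrt n|\hat Q(p)-y|\le M$, the same quantity is at most $M\sup_{|t-y|\le M/\sqrt n}f(t)$ in absolute value, and this bound tends to zero. So the probability of that event tends to zero for every $M$. ∎

### Proof of Corollary 2

Since $p$ is interior to $D_Q$, the inverse of $H=Q$ on $D_Q$ agrees with $F$ near $y$. Its derivative at $y$ is $f(y)$, so (5) is (7). ∎

### Proof of Theorem 2

By (7) and Slutsky's lemma, $V(\tilde F(y))=f(y)^2V(\tilde Q(p))$. If $f(y)>0$, (6) likewise gives $V(\hat Q(p))=V(\hat F(y))/f(y)^2$. If $f(y)=0$, Corollary 1 gives $V(\hat Q(p))=\infty$, and the first ratio is $0=f(y)^2$. ∎

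### Proof of Theorem 3

Define $N(s)$, $a(s)$ and $b(s)$ for each $s\in S$ as in the proof of Theorem 1, with the same $\varepsilon$. Fix $\delta>0$. By uniform continuity of $H^{-1}$ near $S$, with probability tending to one all these windows lie in $I$ and have length at most $\delta$.

Repeat the portmanteau argument with $\omega_\delta(z)=\sup\{|z(t)-z(t')|: t,t'\in I,\ |t-t'|\le\delta\}$. Since the paths of $Z$ are uniformly continuous on $I$, this gives (4), with $t_0=H^{-1}(s)$, uniformly in $s\in S$. As $\sup_I|Z_n|=O_p(1)$, both $a(s)$ and $b(s)$ are uniformly $O_p(n^{-1/2})$.

Finally, the expansion $H^{-1}(s-c)=H^{-1}(s)-c\,(H^{-1})'(s)+o(|c|)$ holds uniformly in $s\in S$, by the mean value theorem and uniform continuity of the derivative near $S$. Inserting it at both ends of (3) gives the result. ∎
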